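\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\bP{\overline{\mathbb{P}}_1}
\def\bE{\overline{\mathbb{E}}_1}
\def\cG{\mathcal{G}}
\def\cE{\mathcal{E}}
\def\cC{\mathcal{C}}
\def\1{\mathbf{1}}
\def\Var{\operatorname{Var}}
\def\TV{d_{\operatorname{TV}}}
\def\Tgap{T_{\mathrm{gap}}}
\def\Twin{T_{\mathrm{win}}}

\title{Detecting hidden cliques with unknown singular weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the weighted hidden clique problem, the edges inside a hidden set of $k$ out of $n$ vertices have weight distribution $Q$, and all other edges have weight distribution $P$. If $Q$ is not absolutely continuous with respect to $P$ and both are known, any $k\to\infty$ suffices for detection. We ask how large $k$ must be when neither is known. The answer depends on the fractal dimension of $Q$ on the quantile scale of $P$. For packing dimension at most $d\in(0,1)$, there is a sharp threshold at
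\[
k=\frac{d}{1-d}\cdot\frac{\log n}{\log\log n},
\]
and one rank test attains it for every $d$. A test that works for all singular pairs exists if and only if $k=\Omega(\log n)$, which corrects a claim of Chatterjee et al. We also give a nearly linear-time test for $k\ge n^{\min(d,1/2)+\epsilon}$, and prove that statistics of low coordinate degree cannot improve this exponent.
\end{abstract}

\section{Introduction}

The weighted hidden clique problem, as formulated by Chatterjee et al.\ \cite{source}, concerns a complete graph on $n$ vertices with independent edge weights. One must decide whether all the weights have distribution $P$, or whether those inside a hidden set of $k$ vertices have another distribution $Q$. Call the pair $(P,Q)$ \emph{singular} if $Q$ is not absolutely continuous with respect to $P$. For a statistician who knows the distributions, singular pairs are the easiest ones. Some set $A$ has $P(A)=0<Q(A)$, one weight in $A$ gives the clique away, and any $k\to\infty$ is enough.

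In this paper we ask how large the clique must be when the distributions, and hence the set $A$, are unknown. The test must then learn $A$ from the $\binom k2$ weights of the clique while it is still searching for that clique. The cost of doing so depends on the geometry of $A$.

We prove the following.
\begin{itemize}
\item \textbf{Statistical limits.} We define a divergence $K_m$ that measures how much of the singularity is visible in $m$ samples. Under a mild continuity condition, detection has a sharp threshold at $kK_{\binom k2}=2\log n$, attained by a scan of the gaps between ranks. In dimension $d$ this gives $k\sim\frac d{1-d}\log n/\log\log n$. To handle all singular pairs with one test, $k=\Omega(\log n)$ is necessary and sufficient.
\item \textbf{Computational limits.} If the distribution function of $Q$ on the quantile scale of $P$ has H\"older exponent $\gamma$, a test with running time $O(n^2\log n)$ detects cliques of size $n^{\min(\gamma,1/2)+\epsilon}$. We prove a matching lower bound for statistics of low coordinate degree. Under the planted clique conjecture, no polynomial-time test handles all singular pairs when $k\le n^{1/2-\epsilon}$.
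\end{itemize}
For example, let $P$ be uniform on $[0,1]$, and let $Q$ have independent binary digits, each equal to $0$ with probability $0.9$. Without being told $P$ or $Q$, our first test succeeds above $k\approx0.88\log n/\log\log n$, and our efficient test above $k\approx n^{0.152}$. The first number comes from the Shannon entropy of a digit and the second from its min-entropy.

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:results} defines the tests and states the results, Section~\ref{sec:proofs} proves them, and Section~\ref{sec:conc} lists some remaining questions. The Appendix collects standard facts.

We write $[n]=\{1,\dots,n\}$, $N=\binom n2$, and $E(S)$ for the set of edges inside $S\subseteq[n]$. The uniform distribution on $[0,1]$ is $\lambda$. Dyadic rationals are given their terminating binary expansions, except that $1=0.11\ldots$. A \emph{cell of level $\ell$} is the interval of points with prescribed first $\ell$ digits, and $I_\ell(y)$ is the one containing $y$. The number of leading digits shared by $y$ and $y'$ is $c(y,y')$.

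\section{Related work}\label{sec:related}

The unweighted problem originates with Jerrum \cite{Je} and Ku\v{c}era \cite{Ku}, and Alon, Krivelevich, and Sudakov \cite{AKS} gave an efficient algorithm for $k$ of order $\sqrt n$. For known weight distributions, statistical limits were obtained by Butucea and Ingster \cite{BI}, Arias-Castro and Verzelen \cite{AV}, and Hajek, Wu, and Xu \cite{HWX}, and computational limits by Brennan, Bresler, and Huleihel \cite{BBH18,BBH19}. We use the truncated second moment method in the manner of \cite{BI,AV}.

The closest work is that of Chatterjee et al.\ \cite{source}. Their Theorem~3.7 and its accompanying text assert that one polynomial-time test, using neither $P$ nor $Q$, succeeds for every singular pair whenever $k\to\infty$ and $k\le n/2$. The proof starts from an interval $I$ with $P(I)=0<Q(I)$. Such an interval need not exist: take $P=\lambda$ and let $Q$ be the Cantor distribution. Theorem~\ref{thm:all} below shows that no other test can make the assertion true. The conclusion of their theorem does hold for the likelihood ratio test, which depends on $P$ and $Q$.

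Rank scans for hidden structures were studied by Arias-Castro, Castro, T\'anczos, and Wang \cite{ACTW} and by Arias-Castro and Liu \cite{AL}. These scans add up ranks, and their power is analyzed in exponential families, where little is lost relative to an oracle. Liao and Cape \cite{LC} use the spectrum of the rank matrix, and Xu, Jog, and Loh \cite{XJL} treat block models with unknown smooth densities. These works do not determine the cost of adapting to a singular alternative.

Several of our tools are classical. Sums of logarithms of spacings were studied by Darling \cite{Da}, and $K_m$ is a dyadic relative of the entropy estimator of Kozachenko and Leonenko \cite{KL}. The connection between shared prefixes and entropy is familiar from the analysis of tries, see Pittel \cite{Pi}. Our least favorable priors use the digit scrambling that Owen \cite{Ow} introduced for numerical integration. Devroye and Gy\"orfi \cite{DG} used random singular measures to prove the impossibility of universal estimation, and our proof of Theorem~\ref{thm:all}(b) is in that spirit.

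Our efficient test applies the degree test of \cite{Ku} to windows of ranks. Its exponent is the one suggested, for the graph of weights in a single cell, by the log-density threshold of Bhaskara et al.\ \cite{BCCFV}. Dhawan, Mao, and Wein \cite{DMW} proved a low-degree lower bound at that threshold for unweighted graphs. We borrow the idea of discarding rare dense configurations from them and from Bandeira et al.\ \cite{FP}; here all cells at all scales must be controlled together. Coordinate degree was proposed by Hopkins \cite{Ho} and developed by Kunisky \cite{Kun}. Low-degree lower bounds do not imply polynomial-time hardness in general, see Mao \cite{Mao}.

\section{Problem setting and main results}\label{sec:results}

We observe independent weights $X=(X_e)_{e\in E([n])}$. In the model $\cG(n,P)$ they all have law $P$. In the model $\cG(n,k,P,Q)$, a set $S^*$ of $k$ vertices is first chosen uniformly, and the weights in $E(S^*)$ have law $Q$ instead. The two laws of $X$ are denoted by $\P_0$ and $\P_1$. The distributions $P$ and $Q$ on $\mathbb R$ are fixed, and throughout we assume
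\[
k=k_n\to\infty,\qquad \limsup_{n\to\infty}\frac{\log k}{\log n}<1,
\qquad\text{and put } m=\binom k2 .
\]
A \emph{test} $T$ is a sequence of possibly randomized $\{0,1\}$-valued functions of $X$. It may depend on $n$ and $k$, but not on $P$ or $Q$. Its risk is
\[
R_n(T;P,Q)=\P_0(T=1)+\P_1(T=0).
\]
We say that $T$ \emph{detects} $(P,Q)$ if $R_n\to0$. It \emph{misses} $(P,Q)$ if $\limsup R_n\ge1$, that is, if along a subsequence it is asymptotically no better than guessing.

Let $F$ be the distribution function of $P$, and let $\xi_e$ be independent uniform variables. Put
\begin{equation}\label{eq:U}
U_e=F(X_e-)+\xi_e\,P(\{X_e\}).
\end{equation}
If $X_e\sim P$, then $U_e\sim\lambda$. The law $\nu$ of $U_e$ when $X_e\sim Q$ is the \emph{relative distribution} of the pair \cite{HM}. When $P=\lambda$ and $Q$ lives on $[0,1]$, it is $Q$ itself. We write
\[
\omega_\ell=\max\{\nu(I): I\text{ is a cell of level }\ell\}.
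\]
The \emph{rank} of an edge is its position when the weights are sorted increasingly, with ties broken by the $\xi_e$. Both of our tests use only the ranks.

No lower bound can hold for a single singular pair, because a test could have that pair built in. We therefore consider a family of pairs with the same geometry. Let $\sigma=(\sigma_w)$ be independent fair bits indexed by the finite binary words. The \emph{scrambling} of a point $y$ with digits $y^1,y^2,\dots$ is the point $\sigma(y)$ with digits
\[
\sigma(y)^\ell=y^\ell+\sigma_{y^1\cdots y^{\ell-1}}\pmod 2 .
\]
For nonatomic $\nu$, let $\nu^\sigma$ be the image of $\nu$. Outside a countable set, $\sigma$ is a bijection that permutes the cells of each level. It therefore preserves singularity with respect to $\lambda$, as well as the quantities $\omega_\ell$, $K_m$ and $\Delta$ used in this section.

Let $\bP$ be the law of $X$ obtained by drawing $\sigma$ and then sampling from $\cG(n,k,\lambda,\nu^\sigma)$. Whenever it appears, $\P_0$ refers to $\cG(n,\lambda)$. Thus all our lower bounds hold even if $P$ is known.

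\subsection{Tests without computational constraints}

For points $y_1,\dots,y_j\in[0,1]$, let $M_\ell$ be the number of cells of level $\ell$ that they occupy, and let $W_b(y_1,\dots,y_j)=\sum_{\ell=1}^b(j-M_\ell)$. With $Y_1,Y_2,\dots$ independent of law $\nu$, define
\begin{equation}\label{eq:K}
K_m=\frac{\log2}{m}\,\E W_{b_m}(Y_1,\dots,Y_m)-\log m,
\qquad b_m=\lceil m^{1/4}\rceil .
\end{equation}
By \eqref{eq:W} below, $K_m$ is essentially the mean of $\log(1/(m\rho))$, where $\rho$ is the length of the smallest cell containing two neighboring sample points. It can be read as the Kullback--Leibler divergence at the resolution that $m$ samples provide.

To define the \emph{gap test}, put
\[
\kappa=\min(k,\lceil\log n\rceil),\qquad j=\binom\kappa2,\qquad \alpha=\frac{\kappa\log n}{j}\ge2 .
\]
For a set $S$ of $\kappa$ vertices whose edges have ranks $r_1<\dots<r_j$, let
\[
\Gamma(S)=\sum_{i=1}^{j-1}\log\frac{N}{j\,(r_{i+1}-r_i)} .
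\]
The test $\Tgap$ rejects the null hypothesis if $\max_S\Gamma(S)\ge j\big(\alpha+4+2\log(\alpha+1)\big)$.

\begin{thm}\label{thm:sharp}
Let $(P,Q)$ be a singular pair with relative distribution $\nu$. Then $K_m\to\infty$, and the following hold for every $\epsilon>0$.
\begin{itemize}
\item[(a)] If $kK_m\ge(2+\epsilon)\log n$ for all large $n$, then $\Tgap$ detects $(P,Q)$.
\item[(b)] If $\omega_\ell=o(\ell^{-8})$ and $kK_m\le(2-\epsilon)\log n$ for all large $n$, then $\TV(\P_0,\bP)\to0$, and every test misses $(\lambda,\nu^\sigma)$ for some fixed $\sigma$.
\end{itemize}
\end{thm}

The growth of $K_m$ is governed by dimension. Define the upper local dimension of $\nu$, and an associated average, by
\[
d(y)=\limsup_{\ell\to\infty}\frac{-\log_2\nu(I_\ell(y))}{\ell},
\qquad
\Delta(\nu)=\int\frac{\nu(dy)}{d(y)}-1 .
\]
Let $\underline\gamma$ and $\overline\gamma$ be the lower and upper limits of $-\ell^{-1}\log_2\omega_\ell$. When they agree, we call their common value $\gamma$ the H\"older exponent. For $0<d<1$, let $\cC_d$ be the class of singular pairs with $d(y)\le d$ for $\nu$-almost every $y$. In the usual terminology, $\nu$ has packing dimension at most $d$ \cite[Chapter 10]{Fa}.

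\begin{cor}\label{cor:dim}
Let $(P,Q)$ be singular, let $\Delta,\epsilon\in(0,\infty)$, and put $k^*=\log n/(\Delta\log\log n)$.
\begin{itemize}
\item[(a)] If $\Delta(\nu)\ge\Delta$ and $k\ge(1+\epsilon)k^*$, then $\Tgap$ detects $(P,Q)$.
\item[(b)] Suppose that $\Delta(\nu)=\Delta$, that $\underline\gamma>0$, and that $d(y)$ is a limit for $\nu$-almost every $y$. If $k\le(1-\epsilon)k^*$, then every test misses $(\lambda,\nu^\sigma)$ for some $\sigma$.
\end{itemize}
In particular, $\Tgap$ detects all of $\cC_d$ if $k\ge(1+\epsilon)\frac d{1-d}\frac{\log n}{\log\log n}$, and every test misses a member of $\cC_d$ if $k\le(1-\epsilon)\frac d{1-d}\frac{\log n}{\log\log n}$.
\end{cor}

Without a bound on the packing dimension, logarithmic size is needed. A bound on the Hausdorff dimension does not help.

\begin{thm}\label{thm:all}
\begin{itemize}
\item[(a)] If $\liminf k/\log n>0$, then $\Tgap$ detects every singular pair.
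\item[(b)] If $\liminf k/\log n=0$, then every test misses some pair $(\lambda,Q)$ in which $Q$ is supported on a compact set of Hausdorff dimension zero.
\end{itemize}
\end{thm}

\subsection{Polynomial-time tests}

A \emph{window} is a set of $w$ consecutive integers in $[N]$, where $w$ is a power of two. The \emph{window test} $\Twin$ rejects the null hypothesis if, for some vertex and some window, the number of edges at the vertex with rank in the window is at least
\begin{equation}\label{eq:win}
\mu+3\sqrt{\mu\log n}+3\log n,\qquad \mu=2w/n .
\end{equation}
After sorting, one pass through the edges at a vertex handles all windows of a given length. The test therefore takes $O(n^2\log n)$ operations.

A statistic has \emph{coordinate degree at most $D$} if it is a sum of functions in $L^2(\P_0)$, each depending on at most $D$ weights. This includes every polynomial of degree $D$ in bounded transformations of the individual weights.

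\begin{thm}\label{thm:comp}
Let $(P,Q)$ be singular, and let $k=\lceil n^\beta\rceil$ with $0<\beta<1$.
\begin{itemize}
\item[(a)] If $\beta>\min(\overline\gamma,1/2)$, then $\Twin$ detects $(P,Q)$.
\item[(b)] If $\beta<\min(\underline\gamma,1/2)$ and $D=o\big((\log n/\log\log n)^2\big)$, then, uniformly over statistics $f\in L^2(\bP)$ of coordinate degree at most $D$,
\[
|\bE f-\E_0f|\le o(1)\Big(\sqrt{\Var_{\P_0}f}+\sqrt{\Var_{\bP}f}\Big).
\]
\end{itemize}
\end{thm}

Every pair in $\cC_d$ has $\overline\gamma\le d$, since $\omega_\ell\ge\nu(I_\ell(y))$. A member of $\cC_d$ with $\gamma=d$ is obtained from $\lambda$ by setting to zero the digits in a set of positions of density $1-d$. The two parts therefore meet at the exponent $\min(d,1/2)$ for this class.

For the class of all singular pairs, the lower bound can also be based on a reduction. We allow algorithms to compare weights and to read their binary digits. We use the \emph{planted clique conjecture} at every constant density: for fixed $p\in(0,1)$ and $\epsilon>0$, and any sequence $k\le n^{1/2-\epsilon}$, every randomized polynomial-time test for a planted $k$-clique in $G(n,p)$ has risk at least $1-o(1)$ (see \cite{BBH18}).

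\begin{thm}\label{thm:pc}
Assume the planted clique conjecture, and let $k\le n^{1/2-\epsilon}$ for some $\epsilon>0$. Then every polynomial-time test misses some pair $(\lambda,Q)$ in which $Q$ is supported on a compact set of Hausdorff dimension zero.
\end{thm}

\section{Proofs}\label{sec:proofs}

We begin with three observations. First, for points $y_1,\dots,y_j$, let $\ell_1=0$ and $\ell_i=\max_{a<i}c(y_a,y_i)$, and let $y_{(1)}\le\dots\le y_{(j)}$ be the sorted points. For $\ell\ge1$, the number $j-M_\ell$ counts the indices with $\ell_i\ge\ell$. It also counts the neighboring sorted pairs that share a cell of level $\ell$. Hence, for $b\le\infty$,
\begin{equation}\label{eq:W}
W_b=\sum_{i=1}^j\min(\ell_i,b)=\sum_{i=1}^{j-1}\min\big(c(y_{(i)},y_{(i+1)}),b\big).
\end{equation}

Second, moving one point changes each $M_\ell$ by at most one. For $j$ independent points, the bounded differences inequality gives
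\begin{equation}\label{eq:McD}
\P\big(|W_b-\E W_b|\ge t\big)\le2\exp\big(-2t^2/(jb^2)\big).
\end{equation}

Third, risks are bounded, so the reverse Fatou lemma gives
\begin{equation}\label{eq:Fatou}
\limsup_{n}\E_\sigma R_n(T;\lambda,\nu^\sigma)\ge1
\quad\Longrightarrow\quad
T\text{ misses }(\lambda,\nu^\sigma)\text{ for some }\sigma .
\end{equation}

\subsection{The likelihood ratio of a scrambled sample}

The \emph{shape} of a tuple $y$ of distinct points is the array $\tau(y)=(c(y_a,y_i))_{a<i}$. It determines the numbers $\ell_i$ and is unchanged by scrambling. Let $\pi_\nu(\tau)$ be the probability that $(Y_1,\dots,Y_j)$ has shape $\tau$.

\begin{lem}\label{lem:LR}
Let $\nu$ be nonatomic.
\begin{itemize}
\item[(a)] A shape $\tau$ is determined by the pairs $(a_i,\ell_i)$, $2\le i\le j$, where $a_i<i$ is the first index attaining the maximum in $\ell_i$. Moreover,
\[
\pi_\lambda(\tau)=\prod_{i=2}^j2^{-(\ell_i+1)},\qquad
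\pi_\nu(\tau)\le\prod_{i=2}^j\omega_{\ell_i+1}.
\]
\item[(b)] The vector $(\sigma(Y_1),\dots,\sigma(Y_j))$ has density $\Lambda(z)=\pi_\nu(\tau(z))/\pi_\lambda(\tau(z))$ on $[0,1]^j$.
\item[(c)] This density satisfies $\Lambda(z)\le(4e/j)^j\,2^{W_\infty(z)}$.
\end{itemize}
\end{lem}

\begin{proof}
\emph{Part (a).} Let $y$ have shape $\tau$, fix $i\ge2$, and write $a=a_i$. No $a'<i$ has $c(y_{a'},y_a)=\ell_i$, since then $y_{a'}$ and $y_i$ would share $\ell_i+1$ digits. It follows that
\begin{equation}\label{eq:ultra}
c(y_{a'},y_i)=\min\big(c(y_{a'},y_a),\ell_i\big)\qquad\text{for all }a'<i .
\end{equation}
This proves the first assertion. Now let $z_1,\dots,z_{i-1}$ have the same shape as $y_1,\dots,y_{i-1}$. By the same argument, adding $z_i$ gives the shape of $y_1,\dots,y_i$ if and only if $c(z_a,z_i)=\ell_i$. The points $z_i$ with this property form one cell of level $\ell_i+1$. Integrating over one point at a time gives both formulas.

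\emph{Part (b).} Condition on $Y=y$ and reveal the points $Z_i=\sigma(y_i)$ in order. The point $Z_1$ is uniform. For $i\ge2$, the point $Z_i$ lies in the cell just described. Its remaining digits use bits $\sigma_w$ where $w$ is a prefix of $y_i$ of length greater than $\ell_i$, and no earlier point uses these bits. Hence $Z_i$ is conditionally uniform on that cell. So, given $Y=y$, the vector $Z$ is uniform on $\{z:\tau(z)=\tau(y)\}$. Averaging over $y$ gives the density.

\emph{Part (c).} The earlier points in $I_{\ell_i}(y_i)$ all lie in the half of that cell not containing $y_i$. Thus $y_i$ is inserted immediately to the left or to the right of this block of points. A given shape is therefore compatible with at most $2^{j-1}$ orderings. Each ordering of $Y_1,\dots,Y_j$ has probability $1/j!$, so $\pi_\nu(\tau)\le2^{j-1}/j!$. Combine this with (a), \eqref{eq:W} and $j!\ge(j/e)^j$.
\end{proof}

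The bound in (c) does not involve $\nu$. This is why one statistic can be optimal for all $\nu$.

For an edge set $H$, write $X_H=(X_e)_{e\in H}$ and $\Lambda_H=\Lambda(X_H)$. Given $S^*=S$, the density of $\bP$ with respect to $\P_0$ is $\Lambda_{E(S)}$. A subsample of a scrambled sample is again a scrambled sample, so
\begin{equation}\label{eq:marg}
\E_0[\Lambda_{E(S)}\mid X_H]=\Lambda_H\qquad\text{for }H\subseteq E(S).
\end{equation}

\subsection{Proof of Theorem \ref{thm:sharp}}

\begin{proof}
By Proposition~\ref{prop:rel} and inner regularity, there is a compact set $A$ with $\lambda(A)=0<\nu(A)$. It meets $o(2^\ell)$ cells of level $\ell$. Consider $m$ samples from $\nu$, and let $h=\lfloor\log_2m\rfloor$. Since $M_\ell\le2^\ell$, we have $\sum_{\ell\le h}(1-M_\ell/m)\ge h-2$. For fixed $t$ and $h<\ell\le h+t$, we have $\E M_\ell\le o(m)+(1-\nu(A))m$. Hence $\liminf K_m\ge(t\,\nu(A)-3)\log2$ for every $t$, and $K_m\to\infty$.

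\medskip\noindent\emph{Part (a).} We first bound the Type I error. Under $\P_0$, the ranks in $E(S)$ form a uniform $j$-subset of $[N]$. This subset is determined by $r_1$ and the gaps $g_i=r_{i+1}-r_i$. As $\sum_ig_i\le N$, we have $1\le e^j\prod_ie^{-jg_i/N}$. Put $\theta=\alpha/(\alpha+1)\ge2/3$. Then
\[
\sum_{g\ge1}\Big(\frac N{jg}\Big)^\theta e^{-jg/N}
\le\frac Nj\int_0^\infty t^{-\theta}e^{-t}\,dt
\le\frac{N}{j(1-\theta)}=\frac{N(\alpha+1)}j .
\]
Using $\binom Nj\ge(N/j)^j$, we obtain
\[
\E_0e^{\theta\Gamma(S)}
\le\Big(\frac jN\Big)^jNe^j\Big(\frac{N(\alpha+1)}j\Big)^{j-1}
\le\big(e^2(\alpha+1)\big)^j .
\]
Now $\theta(\alpha+4)=\alpha+3\theta\ge\alpha+2$ and $2\theta\ge1$. By Markov's inequality, $\Gamma(S)$ reaches the rejection threshold with probability at most $e^{-j\alpha}=n^{-\kappa}$. A union bound gives $\P_0(\Tgap=1)\le1/\kappa!\to0$.

For the Type II error, let $S$ consist of the first $\kappa$ vertices of $S^*$, and let $b=b_j$. Since $b=O(\sqrt{\log n})$, we have $N2^{-b}=n^{2-o(1)}$, and so $m=o(N2^{-b})$. By Proposition~\ref{prop:conc}(b) and a union bound, with probability tending to one every cell of level $b$ contains at most $2N2^{-b}$ of the $N$ variables $U_e$. On this event, every cell of level $\ell\le b$ contains at most $2N2^{-\ell}$ of them.

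The $U_e$ are nondecreasing in the rank. Hence two edges whose $U_e$ share a cell of level $\ell\le b$ have ranks at most $2N2^{-\ell}$ apart. By \eqref{eq:W},
\[
\Gamma(S)\ge W_b\big((U_e)_{e\in E(S)}\big)\log2-j\log(2j).
\]
Apply \eqref{eq:McD} with $t=j$. With probability tending to one, $\Gamma(S)\ge j(K_j-2)$.

For large $n$ we have $K_j\ge(1+\epsilon/3)\alpha$. When $\kappa=k$ this follows from the hypothesis, and when $\kappa<k$ it follows from $\alpha\le3$ and $K_j\to\infty$. Consequently, for large $n$,
\[
\alpha+4+2\log(\alpha+1)\le\frac{K_j}{1+\epsilon/3}+4+2\log(K_j+1)\le K_j-2,
\]
and the test rejects.

\medskip\noindent\emph{Part (b).} The hypotheses imply that $\nu$ is nonatomic and that $k=o(\log n)$. For a $k$-set $S$, define
\[
\cE_S=\big\{\Lambda_{E(V)}\le n^{(1-\epsilon/4)|V|}\text{ for all }V\subseteq S\text{ with }|V|\ge2\big\}.
\]
We claim that $\bP(\cE_{S^*})\to1$. The event depends only on the shape of the clique weights, so we may replace these by independent samples from $\nu$.

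Let $b=b_m$, so that $b\le2\sqrt k$. The probability that some two of the $m$ samples share $b$ digits is at most $m^2\omega_b\le b^8\omega_b\to0$. Outside this event, $W_\infty=W_b$ on every subsample.

Take $V\subseteq S^*$ with $|V|=v\ge2$, and now let $j=\binom v2$. The expectation of $\min(\ell_i,b)$ is nondecreasing in $i$. By \eqref{eq:W}, the mean of $W_b$ on $j$ samples is therefore at most $j/m$ times its mean on $m$ samples. Apply \eqref{eq:McD} with $t=bv\sqrt k\le2vk$. With probability at least $1-2^{k+1}e^{-4k}$, simultaneously for all $V$,
\[
W_b(X_{E(V)})\log2\le j(K_m+\log m)+2vk .
\]
Since $\log(4ex)\le3\sqrt x$ for $x\ge1$, Lemma~\ref{lem:LR}(c) then gives
\[
\log\Lambda_{E(V)}
\le jK_m+j\log\frac{4em}j+2vk
\le jK_m+3\sqrt{jm}+2vk
\le v\Big(\frac{kK_m}2+4k\Big).
\]
For large $n$ this is at most $(1-\epsilon/4)v\log n$, which proves the claim.

Let $L=d\bP/d\P_0$. Put $\widetilde L_S=\Lambda_{E(S)}\1_{\cE_S}$, and let $\widetilde L$ be the average of $\widetilde L_S$ over all $k$-sets. Then $\widetilde L\le L$, and $\E_0\widetilde L\to1$ by the claim.

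Suppose that $V=S\cap S'$ has $v$ vertices. If $v\le1$, then $\E_0[\widetilde L_S\widetilde L_{S'}]\le1$ by independence. If $v\ge2$, the two factors are independent given $X_{E(V)}$, and \eqref{eq:marg} gives
\[
\E_0[\widetilde L_S\widetilde L_{S'}]
\le\E_0\big[\Lambda_{E(V)}^2\1\{\Lambda_{E(V)}\le n^{(1-\epsilon/4)v}\}\big]
\le n^{(1-\epsilon/4)v}.
\]
Two independent uniform $k$-sets share $v$ vertices with probability at most $(k^2/n)^v$. Therefore
\[
\E_0\widetilde L^2\le1+\sum_{v\ge2}\big(k^2n^{-\epsilon/4}\big)^v=1+o(1).
\]
It follows that $\E_0|L-1|\le\E_0|\widetilde L-1|+1-\E_0\widetilde L\to0$, that is, $\TV(\P_0,\bP)\to0$. Every test satisfies $\E_\sigma R_n(T;\lambda,\nu^\sigma)\ge1-\TV(\P_0,\bP)$, so \eqref{eq:Fatou} completes the proof.
\end{proof}

\subsection{Proof of Corollary \ref{cor:dim}}

\begin{proof}
A cell $I$ is occupied by $m$ samples with probability $1-(1-\nu(I))^m$. Hence
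\[
\frac{K_m}{\log m}+1=\int g_m\,d\nu,
\qquad
g_m(y)=\frac1{\log_2m}\sum_{\ell=1}^{b_m}\psi\big(\nu(I_\ell(y))\big),
\]
where $\psi(t)=1-\frac{1-(1-t)^m}{mt}$. This function satisfies $\max(0,1-\frac1{mt})\le\psi(t)\le\min(1,mt)$.

If $s>d(y)$, then $m\,\nu(I_\ell(y))\to\infty$ uniformly over $\ell\le(\log_2m)/s$. Thus $\liminf g_m(y)\ge1/d(y)$, and Fatou's lemma gives $\liminf K_m/\log m\ge\Delta(\nu)$.

Conversely, if $\nu(I_\ell(y))\le C2^{-s\ell}$ for all $\ell$, with $s>0$, then
\[
g_m(y)\le\frac1{\log_2m}\sum_{\ell\ge1}\min(1,Cm2^{-s\ell})\le\frac1s+\frac{O_{C,s}(1)}{\log m}.
\]
Under the hypotheses of (b), this applies for almost every $y$ and every $0<s<d(y)$, with $C$ depending on $y$. It also applies for $s=\underline\gamma/2$ with $C$ independent of $y$. By bounded convergence, $K_m/\log m\to\Delta$.

Since $\log m\sim2\log k$ and $k^*\log k^*\sim(\log n)/\Delta$, parts (a) and (b) follow from Theorem~\ref{thm:sharp}.

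Every member of $\cC_d$ has $\Delta(\nu)\ge(1-d)/d$, which gives the upper bound for this class. For the lower bound, let $\nu$ have independent digits equal to $0$ with probability $p$, where $p\in(1/2,1)$ has binary entropy $d$. By the strong law of large numbers, $\nu$ is singular with respect to $\lambda$, and $d(y)=d$ is a limit almost everywhere. Also $\omega_\ell=p^\ell$. So (b) applies, and every $(\lambda,\nu^\sigma)$ belongs to $\cC_d$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:all}}

\begin{proof}
Part (a) follows from Theorem~\ref{thm:sharp}(a), because $K_m\to\infty$.

For part (b), fix a test $T$. For a set $B$ of positive integers, let $\nu_B$ be the law of a point whose digits are zero at the positions in $B$ and are independent fair bits elsewhere. We first show that
\begin{equation}\label{eq:finite}
\limsup_n\E_\sigma R_n(T;\lambda,\nu_B^\sigma)\ge1\qquad\text{for every finite nonempty }B .
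\end{equation}

For such $B$, the measure $\nu_B^\sigma$ is uniform on a union $A_\sigma$ of cells of level $\max B$, with $\lambda(A_\sigma)=p=2^{-|B|}$. Given a graph on $[n]$, draw $A_\sigma$ and assign independent weights, uniform on $A_\sigma$ for edges and uniform on its complement for non-edges. This maps $G(n,p)$ to $\P_0$. It maps $G(n,p)$ with a planted $k$-clique to the mixture $\bP$ built from $\nu_B$. The average risk in \eqref{eq:finite} is therefore the risk of a test for the classical planted clique problem. The likelihood ratio of that problem has second moment at most
\[
1+\sum_{v=2}^k(k^2/n)^vp^{-\binom v2}\le1+\sum_{v=2}^k\big(k^2p^{-k}/n\big)^v .
\]
This tends to one along a subsequence on which $k=o(\log n)$, which proves \eqref{eq:finite}.

We now combine these examples into one singular measure. Start with $B_1=\{1\}$ and $n_0=1$. Given $B_i$, use \eqref{eq:finite} to choose $n_i>n_{i-1}$ with
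\[
\E_\sigma R_{n_i}(T;\lambda,\nu_{B_i}^\sigma)\ge1-1/i .
\]
Then choose $t_i>\max B_i$ with $n_i^4\,2^{|B_i|-t_i}\le1/i$, and set
\[
B_{i+1}=B_i\cup\{t_i+1,\dots,(i+1)t_i\}.
\]
Let $B=\bigcup_iB_i$. No $t_i$ belongs to $B$, so $\nu_B$ is nonatomic. For every $\sigma$ and $i$, the support of $\nu_B^\sigma$ is covered by at most $2^{t_i}$ closed intervals of length $2^{-(i+1)t_i}$. It therefore has Hausdorff dimension zero.

The first $t_i$ digits have the same law under $\nu_B$ and $\nu_{B_i}$. At $n=n_i$, couple $m$ samples from each measure so that these digits agree. Two given samples share all $t_i$ digits with probability $2^{|B_i|-t_i}$. So, with probability at least $1-1/i$, the $m$ prefixes are distinct, and then the two tuples have the same shape. By Lemma~\ref{lem:LR}(b), the two mixtures $\bP$ are within $1/i$ in total variation. Hence $\E_\sigma R_{n_i}(T;\lambda,\nu_B^\sigma)\ge1-2/i$, and \eqref{eq:Fatou} applies.
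\end{proof}

\subsection{Proof of Theorem \ref{thm:comp}}

\begin{proof}
\emph{Part (a).} Under $\P_0$, the count for a given vertex and window is hypergeometric with mean $\mu$. By Proposition~\ref{prop:conc}(b), it reaches \eqref{eq:win} with probability at most $n^{-4}$. There are $O(n^3\log n)$ choices of vertex and window, so the Type I error tends to zero.

Under $\P_1$, we use a cell $I=I(n)$, of length $\delta$ and mass $q=\nu(I)$, such that
\begin{equation}\label{eq:cell}
\frac1n\le\delta\le\frac q{12},\qquad
m\le(1+o(1))N\delta,\qquad
\frac kn=o(q),\qquad
\sqrt{n\delta\log n}+\log n=o(kq).
\end{equation}
If $\beta>1/2$, take any fixed cell with $q\ge12\delta$. One exists, since otherwise $\nu\le12\lambda$, contrary to Proposition~\ref{prop:rel}. If $\overline\gamma<\beta\le1/2$, take a heaviest cell of level $\lfloor\log_2n\rfloor$, for which $1/n\le\delta<2/n$ and $q\ge n^{-\overline\gamma-o(1)}$. In both cases \eqref{eq:cell} holds for large $n$.

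The edges with $U_e\in I$ have consecutive ranks, and with probability tending to one there are at most $3N\delta$ of them. Let $w$ be the power of two in $[3N\delta,6N\delta)$, so that $m\le w\le N$. Let $J$ be the leftmost window of length $w$ containing these ranks. We count the edges at the first vertex of $S^*$ with rank in $J$.

The number of clique edges at this vertex with $U_e\in I$ is binomial with parameters $k-1$ and $q$. So clique edges contribute at least $(1-o(1))kq$ with probability tending to one.

For the other edges, condition on $S^*$, on the pairs $(X_e,\xi_e)$ inside the clique, and on the unordered collection of the remaining pairs. This determines $J$, and the remaining pairs are assigned uniformly to the $N-m$ other edges. At least $w-m$ of them have rank in $J$. Their count at our vertex is hypergeometric. Its mean and variance are $O(n\delta)$, and its mean is at least
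\[
\frac{(n-k)(w-m)}N\ge\mu-6k\delta-\frac{k^2}n\ge\mu-\frac{kq}2-o(kq).
\]
By Chebyshev's inequality and \eqref{eq:cell}, the total count is at least $\mu+(1/2-o(1))kq$ with probability tending to one. The threshold \eqref{eq:win} is $\mu+o(kq)$, so the test rejects.

\medskip\noindent\emph{Part (b).} Fix $\beta<s<s'<\min(\underline\gamma,1/2)$. Then $\omega_\ell\le C2^{-s'\ell}$ for all $\ell$ and some constant $C$. The likelihood ratios $\Lambda_H$ may have infinite variance, so we work with their moments of order $r=1/(1-s)\in(1,2)$. Note that $r-1=sr$. For $|H|=j$, Lemma~\ref{lem:LR}(a) and (b) give
\[
\E_0\Lambda_H^r=\sum_\tau\pi_\nu(\tau)^r\pi_\lambda(\tau)^{1-r}
\le\prod_{i=2}^j\Big((i-1)\sum_{\ell\ge1}C^r2^{-(s'-s)r\ell}\Big)
\le(C_1j)^j
\]
for a constant $C_1\ge1$.

From now on, $H$ ranges over edge sets with $1\le|H|\le D$, and $v(H)$ is the number of vertices they touch. If $v(H)=v$, then $v\le2D$ and $|H|\le\min(D,v^2)\le v\sqrt D$. Summing over the sets $H$ that touch exactly a given set of $v$ vertices, we get
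\begin{equation}\label{eq:count}
\sum_H\E_0\Lambda_H^r\le\sum_{1\le j\le v\sqrt D}(C_1Dv^2)^j\le(8C_1D^3)^{v\sqrt D}=n^{\eta v}.
\end{equation}
Here $\eta=\sqrt D\log(8C_1D^3)/\log n\to0$, by the assumption on $D$.

Put $t_H=n^{(1-s)v(H)}$. Since $1<r<2$,
\begin{align}
\E_0\big[\Lambda_H\1\{\Lambda_H>t_H\}\big]&\le t_H^{1-r}\,\E_0\Lambda_H^r=n^{-s\,v(H)}\,\E_0\Lambda_H^r,\label{eq:tail}\\
\E_0\big[\Lambda_H^2\1\{\Lambda_H\le t_H\}\big]&\le t_H^{2-r}\,\E_0\Lambda_H^r=n^{(1-2s)v(H)}\,\E_0\Lambda_H^r.\label{eq:bulk}
\end{align}
Let $\cE_S$ now be the event that $\Lambda_H\le t_H$ for all $H\subseteq E(S)$, and let $\rho=\bP(\cE_{S^*})$. By \eqref{eq:marg}, \eqref{eq:count} and \eqref{eq:tail},
\[
1-\rho\le\sum_{v\ge2}\big(kn^{-s+\eta}\big)^v\to0 .
\]

Assume without loss of generality that $\E_0f=0$, and write $f=\sum_Hf_H$ as in Proposition~\ref{prop:hoeff}. Put $\widetilde L_S=\Lambda_{E(S)}\1_{\cE_S}$. If $H\subseteq E(S)$, then \eqref{eq:marg} gives
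\[
0\le\E_0[\widetilde L_S\mid X_H]\le\Lambda_H\1\{\Lambda_H\le t_H\}.
\]
If $H\not\subseteq E(S)$, then $\E_0[\widetilde L_S\mid X_H]$ is a bounded function of $X_{H\cap E(S)}$, and so $\E_0[f_H\widetilde L_S]=0$.

The probability that $H\subseteq E(S^*)$ is at most $(k/n)^{v(H)}$. Using the Cauchy--Schwarz inequality twice, together with \eqref{eq:bulk} and \eqref{eq:count}, we obtain
\begin{align*}
\big|\bE[f\1_{\cE_{S^*}}]\big|
&\le\sum_H\Big(\frac kn\Big)^{v(H)}\big(\E_0f_H^2\big)^{1/2}\Big(n^{(1-2s)v(H)}\,\E_0\Lambda_H^r\Big)^{1/2}\\
&\le\sqrt{\Var_{\P_0}f}\,\Big(\sum_{v\ge2}\big(k^2n^{-2s+\eta}\big)^v\Big)^{1/2}
=o(1)\sqrt{\Var_{\P_0}f}.
\end{align*}
Finally, bounding the covariance of $f$ and $\1_{\cE_{S^*}}$ gives
\[
\big|\bE[f\1_{\cE_{S^*}}]-\rho\,\bE f\big|\le\sqrt{(1-\rho)\Var_{\bP}f}.
\]
Since $\rho\to1$, the last two displays prove (b).
\end{proof}

\subsection{Proof of Theorem \ref{thm:pc}}

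\begin{proof}
Let $T$ be a polynomial-time test, and fix a finite nonempty set $B$. The map from graphs to weights used to prove \eqref{eq:finite} can be simulated in polynomial time. Indeed, $A_\sigma$ depends on a bounded number of bits, and so does the choice of a cell for each weight, up to an exponentially small sampling error. All later digits are fair bits that can be generated on demand. With probability $1-o(1)$, the first $n$ digits decide all comparisons between weights.

Composing this map with $T$ gives a polynomial-time test for a planted clique in $G(n,2^{-|B|})$. The conjecture thus implies \eqref{eq:finite}. The rest of the proof of Theorem~\ref{thm:all}(b) uses only \eqref{eq:finite}, and it produces the required $Q$.
\end{proof}

\section{Conclusions and future work}\label{sec:conc}

A singular pair allows cliques of arbitrarily slow growth to be detected when the distributions are known. When they are unknown, the statistical threshold is set by the typical local dimension of the relative distribution. The threshold of our efficient test, and of low-degree statistics, is set by its heaviest cells. Three questions remain.
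\begin{enumerate}
\item Theorem~\ref{thm:sharp}(b) assumes $\omega_\ell=o(\ell^{-8})$. For measures closer to having atoms, a few nearly equal weights may be more informative than the whole clique. What is the threshold for such measures?
\item For the class $\cC_d$, we prove optimality of the exponent $\min(d,1/2)$ only against statistics of low coordinate degree. Can it be derived from the planted clique conjecture?
\item Can $S^*$ be recovered, without knowledge of $P$ and $Q$, at the threshold of Theorem~\ref{thm:sharp}?
\end{enumerate}

\appendix
\section{Appendix}

\subsection{The relative distribution}

\begin{prop}\label{prop:rel}
The variables $U_e$ in \eqref{eq:U} are nondecreasing in the rank of $e$, and $U_e\sim\lambda$ when $X_e\sim P$. If $(P,Q)$ is singular, then $\nu$ is not absolutely continuous with respect to $\lambda$.
\end{prop}

\begin{proof}
Monotonicity is immediate, and uniformity is the standard distributional transform \cite{Ru}. Let $G(u)=\inf\{x:F(x)\ge u\}$ for $0<u<1$. This function maps $\lambda$ to $P$. If $0<U_e<1$, then $G(U_e)\le X_e$, and strict inequality forces $F$ to equal $U_e$ on a nondegenerate interval. So $G(U_e)=X_e$ unless $U_e$ lies in a fixed countable set. If $\nu\ll\lambda$, this set is $\nu$-null. Then $G$ maps $\nu$ to $Q$, and hence $Q\ll P$.
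\end{proof}

\subsection{Concentration and orthogonal decomposition}

\begin{prop}[\cite{BLM,Hoe}]\label{prop:conc}
\begin{itemize}
\item[(a)] Let $Z$ be a function of $j$ independent variables that changes by at most $b$ when one variable is changed. Then $\P(|Z-\E Z|\ge t)\le2\exp(-2t^2/(jb^2))$.
\item[(b)] Let $Z$ be binomial or hypergeometric with mean $\mu$. Then $\Var Z\le\mu$, and for all $x>0$ we have $\P(Z\ge\mu+\sqrt{2\mu x}+2x/3)\le e^{-x}$.
\end{itemize}
\end{prop}

\begin{prop}[Hoeffding decomposition, {\cite[Section 8.3]{OD}}]\label{prop:hoeff}
If $f$ has coordinate degree at most $D$, then $f=\E_0f+\sum_{1\le|H|\le D}f_H$. Here $f_H\in L^2(\P_0)$ depends only on $X_H$ and integrates to zero in each coordinate of $H$. Moreover, $\Var_{\P_0}f=\sum_H\E_0f_H^2$.
\end{prop}

\end{document}
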